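# The Price of Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more samples ridge regression needs when a given entangled operator-valued kernel is replaced by the best sum of separable kernels. Let the kernel have $p$ outputs and Kraus rank $r$. With any fixed finite family of scalar features that includes the kernel's own, we show that the asymptotic factor is exactly the border rank of the tensor of Kraus operators, divided by $r$. It can be as large as $p$, and for a natural kernel on $d\times d$ matrices it is $d^{\omega-2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. If the input distribution has no atoms and the features come from a dense class, the factor drops to $O(\log\log p)$ for every such kernel. We prove this by making a single ridge regression with a sum of separable kernels carry out a multi-round estimation procedure.

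## 1. Introduction

Many regression problems attach a vector of outputs to each input. Kernel methods treat them with operator-valued kernels (Micchelli and Pontil, 2005). Most of the kernels in use are separable, of the form $k(x,z)T$, or are sums of such terms (Álvarez et al., 2012).

Huusari and Kadri (2021) introduced the *entangled* kernels, which they parametrize by Kraus operators $M_1,\dots,M_r$. They showed that these kernels express dependencies that separable kernels cannot, and they certified non-separability with the positive partial transpose (PPT) test.

A kernel may differ from every sum of separable kernels and still be replaceable by one at little statistical cost. Suppose that the target function lies in the space of a given entangled kernel. By what factor must the sample grow if we use the best sum of separable kernels instead? We call this factor the *price of separability*. Fitting the outputs one at a time shows that it is at most $p$. We prove the following.

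- With finitely many features, which is the setting of the algorithm of Huusari and Kadri, the price is the border rank of the tensor $(M_1,\dots,M_r)$ divided by $r$. If only the ridge parameter may vary with the sample size, tensor rank replaces border rank (Theorem 4).
- It follows that the exponent of matrix multiplication is also an exponent of sample complexity. It also follows that failing the PPT test is neither necessary nor sufficient for a price above one.
- With atomless inputs and a dense class of features, the price is at most $C\log\log p$ for an absolute constant $C$ (Theorem 5).

Section 2 collects background, and Section 3 reviews earlier comparisons and defines the price. Sections 4 and 5 treat the two regimes, and Section 6 concludes. The longer proofs are in the appendices.

### 1.1 Notation

Inputs lie in a Polish space $\mathcal X$ with a Borel probability measure $\mu$, and outputs lie in $\mathbb R^p$. Unmarked norms are Euclidean, $L^2$ or operator norms, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. A *product function* has the form $a(\cdot)v$ with $a$ scalar-valued and $v\in\mathbb R^p$. The letter $C$ denotes absolute constants. Limits in the sample size $n$ are taken with the learning problem fixed.

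## 2. Background

### 2.1 Tensor Rank and Border Rank

**Definition 1** (rank and border rank). The rank $\mathrm R(\mathcal M)$ of a tuple $\mathcal M=(M_1,\dots,M_r)$ of real $p\times m$ matrices is the least number of real rank-one matrices whose span contains every $M_a$. The border rank $\underline{\mathrm R}(\mathcal M)$ is the least $\rho$ such that $\mathcal M$ is a Euclidean limit of tuples of rank at most $\rho$.

These are the usual notions for $\mathcal M$ viewed in $\mathbb R^r\otimes\mathbb R^p\otimes\mathbb R^m$ (see Buczyński and Landsberg, 2013). If the $M_a$ are linearly independent, then
$$r\le\underline{\mathrm R}(\mathcal M)\le \mathrm R(\mathcal M)\le p\min(r,m).$$
We need one result on column selection.

**Theorem 2** (Deshpande et al., 2006). Let $\Sigma=\sum_l w_lw_l^*$ be a finite sum on a Euclidean space, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For every $k\ge0$, there are at most $k$ of the $w_l$ such that the orthogonal projection $P$ onto their span satisfies
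$$\operatorname{tr}\big((I-P)\Sigma\big)\le (k+1)\sum_{j>k}\lambda_j .$$

### 2.2 Learning with Entangled Kernels

Let $\phi=(\phi_1,\dots,\phi_m)^\top$ have linearly independent coordinates in $L^2(\mu)$. We study kernels in the Choi–Kraus form of Huusari and Kadri (2021),
$$K(x,z)=\sum_{a=1}^r M_a\phi(x)\phi(z)^\top M_a^\top, \tag{1}$$
with linearly independent $M_a\in\mathbb R^{p\times m}$. We call $\mathcal M=(M_1,\dots,M_r)$ the *Kraus tensor*. The functions $f_a=M_a\phi$ form an orthonormal basis of the reproducing kernel Hilbert space $\mathcal H$ of $K$.

We observe $y_i=f(x_i)+\xi_i$ for $i\le n$, where $f\in\mathcal H$. The inputs are i.i.d. with law $\mu$. The noise vectors are i.i.d., centred and independent of the inputs, with covariance $\sigma^2I_p$ and $\sigma>0$.

Ridge regression with a kernel $S$ returns
$$\hat f_S=\sum_iS(\cdot,x_i)c_i,\qquad c=(S_{XX}+I)^{-1}y,$$
where $S_{XX}$ is the block kernel matrix. The ridge parameter is absorbed into the scale of $S$. Given the inputs, the out-of-sample risk is
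$$\mathcal E_n(S)=\sup_{\|f\|_{\mathcal H}\le1}\ \mathbb E_\xi\|\hat f_S-f\|^2_{L^2(\mu)}. \tag{2}$$

We recall the bias–variance formula. Let $\mathcal W\supseteq\mathcal H$ be a finite-dimensional subspace of $L^2(\mu;\mathbb R^p)$. Almost surely, the empirical inner product $\langle g,g'\rangle_n=\frac1n\sum_ig(x_i)^\top g'(x_i)$ converges on $\mathcal W$ to that of $L^2$. In particular, the ratio of the two norms tends to one uniformly on $\mathcal W$.

Let $S(x,z)=\sum_l\psi_l(x)\psi_l(z)^\top$ with $\psi_l\in\mathcal W$. Put $\Sigma=n\sum_l\langle\psi_l,\cdot\rangle_n\psi_l$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $\hat f_S=\Sigma(I+\Sigma)^{-1}(f+\xi^n)$, where $\xi^n$ is the least-squares fit of the noise in $\mathcal W$. Hence
$$\mathbb E_\xi\|\hat f_S-f\|_n^2=\|(I+\Sigma)^{-1}f\|_n^2+\frac{\sigma^2}{n}\sum_j\Big(\frac{\lambda_j}{1+\lambda_j}\Big)^2. \tag{3}$$

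For $S=K$, this gives $n\mathcal E_n(K)\to r\sigma^2$. No kernel does better. Indeed, the risk of an estimator linear in $y$ is at least its average over the unit sphere of $\mathcal H$. That average is at least the Bayes risk of the Gaussian model with the same covariances, which is $(1+o(1))r\sigma^2/n$.

## 3. Comparing Operator-valued Kernels

### 3.1 Known Comparisons

In geostatistics, sums of separable kernels are called linear models of coregionalization. Their values are symmetric matrices, which is a recognized limitation (Genton and Kleiber, 2015). Solnon (2013) compares the oracle risks of multi-task and single-task ridge regression. Bachoc et al. (2022) give conditions under which a misspecified matrix-valued covariance predicts asymptotically as well as the true one.

For entangled kernels, Huusari and Kadri (2021) prove a Rademacher upper bound and report experimental gains. Kadri et al. (2025) advocate their study in quantum machine learning. We know of no earlier result that determines the loss of the best separable substitute for a given entangled kernel.

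In quantum information, the range of a separable state is spanned by product vectors (Horodecki, 1997). This observation underlies part (ii) of Theorem 4. Chitambar et al. (2008) related tensor rank and $\omega$ to a different task, the conversion of tripartite states.

### 3.2 The Price of Separability

For a linear subspace $\mathcal F\subseteq L^2(\mu)$ of scalar features, let $\mathrm{Sep}(\mathcal F)$ be the set of finite sums
$$S(x,z)=\sum_l a_l(x)a_l(z)\,v_lv_l^\top,\qquad a_l\in\mathcal F,\ v_l\in\mathbb R^p .$$
These are the sums of separable kernels whose scalar kernels are built from finitely many features in $\mathcal F$. The number of terms is unrestricted.

**Definition 3** (price of separability). The price $\pi(K,\mathcal F)$ is the infimum of the numbers $\gamma$ for which some deterministic sequence $S_n\in\mathrm{Sep}(\mathcal F)$ satisfies
$$\mathbb P\big(\mathcal E_n(S_n)\le\gamma\, r\sigma^2/n\big)\to1 .$$

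The risks decay as $1/n$, so the price is a ratio of sample sizes. It is at least one. The kernel $S_n$ may depend on $K$, $\mu$, $\sigma$ and $n$, but not on the observed outputs.

## 4. Finitely Many Features

**Theorem 4** (the price is a border rank). Let $\mathcal F$ be finite-dimensional and contain $\phi_1,\dots,\phi_m$.

(i) Almost surely, $n\inf_{S\in\mathrm{Sep}(\mathcal F)}\mathcal E_n(S)\to\sigma^2\,\underline{\mathrm R}(\mathcal M)$, and a deterministic sequence attains this limit. Thus
$$\pi(K,\mathcal F)=\underline{\mathrm R}(\mathcal M)/r .$$

(ii) If Definition 3 is restricted to sequences $S_n=c_nS$, with $S\in\mathrm{Sep}(\mathcal F)$ fixed and $c_n>0$, the price is $\mathrm R(\mathcal M)/r$.

**Proof.** Put $\rho=\underline{\mathrm R}(\mathcal M)$ and $\mathcal W=\mathcal F\otimes\mathbb R^p$. We work on the event that the empirical inner product converges on $\mathcal W$. Then (3) gives the risk up to a factor $1+o(1)$, uniformly in $S$.

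*Upper bounds.* For each $n$, choose product functions $\psi_1,\dots,\psi_\rho\in\mathcal W$ and combinations $w_a=\sum_l\beta_{al}\psi_l$ with $\|f_a-w_a\|\le1/n$. Rescale the $\psi_l$ so that $\|\beta_a\|\le1/n$ for all $a$, and let $S_n=\sum_l\psi_l\psi_l^\top$.

If $\Psi\beta=\sum_l\beta_l\psi_l$, then $\Sigma=n\Psi\Psi^*$, so $\|(I+\Sigma)^{-1}\Psi\|\le1$. Therefore
$$\|(I+\Sigma)^{-1}f_a\|_n\le\|f_a-w_a\|_n+\|\beta_a\|=O(1/n).$$
The first term of (3) is $O(n^{-2})$, and the second is at most $\rho\sigma^2/n$. For (ii), use a fixed exact decomposition with $\mathrm R(\mathcal M)$ terms, so that only the scale depends on $n$.

*Lower bound in (i).* Suppose that $n\mathcal E_n(S_n)\le\gamma\sigma^2$ along a subsequence, with $\gamma<\rho$. Write $S_n=\sum_l\psi_l\psi_l^\top$ with product functions $\psi_l$. By (3),
$$\rho\Big(\frac{\lambda_\rho}{1+\lambda_\rho}\Big)^2\le\gamma+o(1),\qquad \|(I+\Sigma)^{-1}f_a\|_n\to0 .$$
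In particular, $\lambda_\rho$ stays bounded. Theorem 2 provides a projection $P$ onto the span of at most $\rho-1$ product functions such that
$$\operatorname{tr}((I-P)\Sigma)\le\rho\,\lambda_\rho\dim\mathcal W=O(1).$$
It follows that
$$\begin{aligned}\|(I-P)f_a\|_n^2&\le\|(I-P)(I+\Sigma)^{1/2}\|^2\,\langle f_a,(I+\Sigma)^{-1}f_a\rangle_n\\&\le\big(1+\operatorname{tr}((I-P)\Sigma)\big)\,\|f_a\|_n\,\|(I+\Sigma)^{-1}f_a\|_n\longrightarrow0 .\end{aligned}$$
Apply a fixed linear projection of $\mathcal F$ onto the span of the $\phi_j$. It turns $(Pf_1,\dots,Pf_r)$ into tensors of rank at most $\rho-1$ that converge to $\mathcal M$. This contradicts the definition of $\rho$.

*Lower bound in (ii).* Let $\mathcal U$ be the span of the product functions that make up $S$. For large $n$, the operator $\Sigma$ has range $\mathcal U$, and its nonzero eigenvalues are within constant factors of $nc_n$. If the risk tends to zero along a subsequence, the first term of (3) forces $\mathcal H\subseteq\mathcal U$ and $nc_n\to\infty$. The second term is then $(\dim\mathcal U+o(1))\sigma^2/n$, and $\dim\mathcal U\ge\mathrm R(\mathcal M)$. ∎

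If $\mu$ has finite support, we may take $\mathcal F=L^2(\mu)$, and the theorem covers all sums of separable kernels. In the examples below, $\mu$ and $\mathcal F$ are arbitrary subject to our assumptions.

**Example 1** (the largest price). Let the inputs be matrices $X\in\mathbb R^{p\times r}$, with their entries as features, and let $K(X,Z)=XZ^\top$. Each output applies the same linear function to its own row of $X$. Flattening $\mathcal M$ along the feature index gives a matrix of rank $pr$. Hence $\underline{\mathrm R}(\mathcal M)=pr$, and the price is $p$.

**Example 2** (matrix multiplication). For $X,Z\in\mathbb R^{d\times d}$, let $K(X,Z)=I_d\otimes XZ^\top$. Its space consists of the maps $X\mapsto X\Theta$, so $r=d^2$ and $\mathcal M$ is the matrix multiplication tensor. This tensor has border rank $d^{\omega+o(1)}$ (Bini, 1980), so
$$\pi(K,\mathcal F)=d^{\,\omega-2+o(1)}\qquad(d\to\infty).$$
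Thus $\omega=2$ if and only if separability costs this kernel a subpolynomial factor in samples. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026). For $d=2$, the border rank is $7$ (Strassen, 1969; Landsberg, 2006), and the price is exactly $7/4$.

**Example 3** (failing PPT, with price one). The value and slope of an affine function are modelled by $f_1=(1,0)^\top$ and $f_2=(x,1)^\top$, which give
$$K(x,z)=\begin{pmatrix}1+xz&x\\ z&1\end{pmatrix}.$$
The partial transpose of the kernel matrix at the inputs $0,1$ is not positive semi-definite: its quadratic form equals $-1$ at $(1,1,-1,0)$. Yet $\varepsilon^{-1}\big((1+\varepsilon x)(1,\varepsilon)^\top-f_1\big)\to f_2$, so the border rank is $2$ and the price is $1$. The only product functions in $\mathcal H$ are the multiples of $f_1$. The rank is therefore $3$, and the best fixed kernel pays $3/2$.

**Example 4** (passing PPT, with price above one). Bennett et al. (1999) give five orthonormal product vectors $a_l\otimes v_l\in\mathbb R^3\otimes\mathbb R^3$ whose orthogonal complement contains no nonzero product vector. The kernel
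$$K(x,z)=\langle x,z\rangle I_3-\sum_{l=1}^5\langle a_l,x\rangle\langle a_l,z\rangle v_lv_l^\top$$
has four Kraus operators, which span that complement. Its values are symmetric, so all its kernel matrices pass the PPT test. If the border rank were $4$, the complement would be a limit of four-dimensional spaces spanned by product vectors. By compactness it would contain a unit product vector. The price is therefore at least $5/4$.

**Example 5** (an unrelated task can remove the price). The kernel $x'z'^\top$ on $\mathbb R^{(d-1)^2}$ has price $(d-1)^2$ by Example 1. Place it in a block-diagonal kernel next to the separable kernel $\langle x,z\rangle I_d$, which acts on further inputs $x,z\in\mathbb R^d$. The Kraus tensor is then the direct sum of an inner product and an outer product. Its border rank is $d^2+1=r$ (Schönhage, 1981), so the combined problem has price one.

## 5. Dense Classes of Features

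Adding finitely many features never changes the price in Theorem 4. The situation is different when the features may become finer as $n$ grows.

**Theorem 5** (doubly logarithmic bound). Let $\mu$ be atomless, let $\mathcal F$ be dense in $L^2(\mu)$, and let $p\ge4$. Every kernel of the form (1) satisfies
$$\pi(K,\mathcal F)\le C\log\log p ,$$
where $C$ is an absolute constant.

For instance, take Example 1 with standard Gaussian inputs. Its price is $p$ with polynomial features of any fixed degree, and $O(\log\log p)$ with all polynomials.

The proof estimates $f$ in rounds, each of which uses a fraction $s$ of the output directions. The first round has $s$ of order $1/p$. Each later round raises $s$ to about $\sqrt s$ and adds $O(r\sigma^2/n)$ to the risk. After about $\log\log p$ rounds, a constant fraction of the data is in use. The difficulty is to perform all the rounds within one ridge regression.

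We borrow three ideas. Narrow spikes in a kernel act as extra regularization (Bartlett et al., 2020; Haas et al., 2023), and we use matrix-valued spikes. An atomless variable can replace external randomization (Dvoretzky et al., 1951). Successive fitting of residuals is the principle of boosting (Bühlmann and Yu, 2003). The assumptions of Theorem 5 hold throughout this section.

### 5.1 Stagewise Rules

Give every training and test input an independent *tag* $\alpha$ from a finite set, each tag having positive probability. Write $\bar x=(x,\alpha)$, and let $\bar\mu$ be its law.

For fixed $n$, a *rule* measurably assigns to the tagged design $(\bar x_1,\dots,\bar x_n)$ a linear map $y\mapsto\hat f\in L^2(\bar\mu;\mathbb R^p)$. Its risk is (2) with $\bar\mu$ in place of $\mu$, and is infinite on designs where the rule is undefined. We call a rule *matched* if, for every $b$,
$$\sup_{S\in\mathrm{Sep}(\mathcal F)}\mathbb P(\mathcal E_n(S)<b)\ \ge\ \mathbb P(\text{risk of the rule}<b).$$
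By Fatou's lemma, a rule is matched if, on its domain, it is a pointwise limit of matched rules.

**Lemma 6** (stagewise rules). Assign to each tag a stage in $\{1,\dots,T\}$ and an orthogonal projection $\Pi$ on $\mathbb R^p$. For all $\bar x$, and all $\bar z$ of stage $t$, let $S_t(\bar x,\bar z)$ be a symmetric matrix whose entries are finite sums of products $a(\bar x)b(\bar z)$ of $L^2$ functions. Assume that

(a) the restriction of $S_t$ to pairs of points of stage $t$, extended by zero, belongs to $\mathrm{Sep}(L^2(\bar\mu))$;

(b) $\Pi(\bar x)S_t(\bar x,\bar z)=0$ whenever the stage of $\bar x$ is less than $t$.

Write $t_i$ and $\Pi_i$ for the stage and projection of $\bar x_i$. Then the equations
$$\hat f=\sum_iS_{t_i}(\cdot,\bar x_i)e_i,\qquad e_i=\Pi_i\big(y_i-\hat f(\bar x_i)\big) \tag{4}$$
have a unique solution and define a matched rule.

**Proof.** See Appendix A. ∎

By (b), a stage leaves $\Pi\hat f$ unchanged on all earlier stages. The rule (4) can therefore be run one stage at a time, each stage fitting the residuals left by its predecessors.

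### 5.2 Rounds

Split $\mathbb R^p=Y_1\oplus Y_2$ into coordinate subspaces of dimensions $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Let $V_j$ be the space of $Y_j$-components of functions in $\mathcal H$, and put $V=V_1\oplus V_2\supseteq\mathcal H$. Let $F_j$ be a matrix-valued function whose $r_j\le r$ columns form an $L^2$-orthonormal basis of $V_j$.

A *round on $Y_j$* consists of:

- a set of tags, each carrying an orthogonal projection $\Pi$ onto a proper subspace of $Y_j$;
- a kernel $S\in\mathrm{Sep}(L^2(\bar\mu))$ supported on these tags;
- a square-integrable function $W$ on these tags, with values in $\mathbb R^{p\times r_j}$.

Only $S$ and $W$ may depend on $n$. Given a current estimate $g\in V$, the round uses the samples carrying its tags to compute a local fit $h$ and a new estimate $g^+$:
$$h=\sum_iS(\cdot,\bar x_i)e_i,\qquad e_i=\Pi_i\big(y_i-g(x_i)-h(\bar x_i)\big),\qquad g^+=g+F_j\sum_iW(\bar x_i)^\top e_i . \tag{5}$$
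If its tags have total probability $\eta$, its *local error* is
$$L=\eta\ \mathbb E_\xi\|h-\Pi(f-g)\|^2,$$
where the norm is that of $\bar\mu$ conditioned on these tags. All asymptotic bounds below hold almost surely and uniformly over $\|f\|_{\mathcal H}\le1$.

**Lemma 7** (combining rounds). Run $J$ rounds in succession, on disjoint sets of tags of total probability less than one. Let $g_0=0,g_1,\dots,g_J$ be the estimates and $L_1,\dots,L_J$ the local errors. There are matched rules, on a tag space independent of $n$, such that
$$\mathbb E_\xi\|\hat f-f\|^2\le2\,\mathbb E_\xi\|f-g_J\|^2+2\sum_{t=1}^JL_t+(8J+o(1))\frac{r\sigma^2}n .$$

**Proof.** See Appendix B. ∎

**Lemma 8** (two kinds of rounds). Fix $j$, and put $q=\dim Y_j$ and $F=F_j$. Let $0<\eta<1$, let $1\le k\le q/2$ be an integer, and put $s=k/q$. Suppose that $g$ is computed from samples outside the round. Write $F\delta$ and $F\delta^+$ for the $Y_j$-components of $f-g$ and $f-g^+$. In each case below, there is a round of probability $\eta$ with
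$$\mathbb E_\xi\|\delta^+\|^2\le(1+o(1))\frac{r\sigma^2}{\eta sn} \tag{6}$$
and with the stated local error for all large $n$.

(i) If $k=1$ and the $Y_j$-component of $g$ is zero, then $L\le2r\sigma^2/n$.

(ii) If $\mathbb E_\xi\|\delta\|^2=O(1/n)$, then $L\le C\eta s^2\,\mathbb E_\xi\|\delta\|^2+Cr\sigma^2/n$.

**Proof.** See Appendix C. ∎

Without a local fit, the local error would be $\eta s\,\mathbb E_\xi\|\delta\|^2$. The additional factor $s$ in (ii) is what permits the step from $s$ to $\sqrt s$.

### 5.3 Proof of Theorem 5

We treat $Y_1$ and then $Y_2$. A round on one half does not change the estimate on the other. For a half of dimension $q\ge2$, put $\tau=\lceil\log_2\log_2q\rceil$. For $0\le t\le\tau$, define
$$k_0=1,\qquad k_t=\min\big(\lceil\sqrt{qk_{t-1}}\rceil,\lfloor q/2\rfloor\big),\qquad s_t=k_t/q,\qquad\eta_t=2^{t-\tau}/8 .$$
Then $s_t^2\le4s_{t-1}$ and $\sum_t\eta_t<1/4$. By induction, $s_t\ge\min(q^{-2^{-t}},\lfloor q/2\rfloor/q)$, so $s_\tau\ge1/3$.

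Use Lemma 8(i) for $t=0$ and Lemma 8(ii) for $t\ge1$. The hypothesis of (ii) follows from (6) for the preceding round. For large $n$ and $t\ge1$, the local error is at most
$$C\Big(\frac{\eta_ts_t^2}{\eta_{t-1}s_{t-1}}+1\Big)\frac{r\sigma^2}n\le 9C\,\frac{r\sigma^2}n .$$
By (6), the final mean squared error on each half is at most $(24+o(1))r\sigma^2/n$.

There are $J=O(\log\log p)$ rounds in all. Lemma 7 therefore gives matched rules whose risk is below $b_n=C(\log\log p)\,r\sigma^2/n$ with probability tending to one. Since they are matched, we can choose $S_n\in\mathrm{Sep}(\mathcal F)$ for which $\mathbb P(\mathcal E_n(S_n)<b_n)$ is at least this probability minus $1/n$. ∎

## 6. Conclusion

The statistical value of an entangled kernel depends on the scalar features available to its separable competitors. With a fixed finite family, it is given exactly by the border rank of the Kraus tensor and can reach $p$. With a dense family and atomless inputs, it is $O(\log\log p)$.

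Both results are asymptotic in $n$ and concern kernels chosen without seeing the outputs. The kernels of Theorem 5 have very narrow spikes and widely separated scales. They limit the lower bounds that can hold against sums of separable kernels, and we do not propose them as a practical method. We do not know whether $\log\log p$ can be replaced by a constant.

## Appendix A. Proof of Lemma 6 (stagewise rules)

The sample size $n$ is fixed throughout.

**Step 1: ridge regression with $\bar S\in\mathrm{Sep}(L^2(\bar\mu))$ is matched.** Take a refining sequence of finite partitions of $\mathcal X$ that generates the Borel sets. Since $\mu$ is atomless, each cell of the $N$th partition can be split in the proportions of the tag probabilities. This defines a tag $\alpha_N(x)$ for each $x$.

Let $\nu_N$ be the law of $(x,\alpha_N(x))$. The densities $d\nu_N/d\bar\mu$ are uniformly bounded. They tend to $1$ in the weak-$*$ topology of $L^\infty$, because $\nu_N$ and $\bar\mu$ eventually agree on each product of a cell and a tag. Testing on products of functions gives the same two properties for the densities of $\nu_N^{\otimes n}$.

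Put $S_N(x,z)=\bar S\big((x,\alpha_N(x)),(z,\alpha_N(z))\big)$. Its risk is that of $\bar S$, with the design drawn from $\nu_N^{\otimes n}$ and the error measured in $L^2(\nu_N)$. Let $D$ and $D_N$ be the sets of tagged designs at which the risk of $\bar S$ is below $b$, when measured in $L^2(\bar\mu)$ and in $L^2(\nu_N)$ respectively.

All errors lie in one finite-dimensional space, on which the $L^2(\nu_N)$ inner products converge to that of $L^2(\bar\mu)$. Hence $\bar\mu^{\otimes n}(D\setminus D_N)\to0$. The densities are bounded, so $\nu_N^{\otimes n}(D\setminus D_N)\to0$ as well. Moreover, $\nu_N^{\otimes n}(D)\to\bar\mu^{\otimes n}(D)$. Thus
$$\liminf_N\mathbb P(\mathcal E_n(S_N)<b)\ge\bar\mu^{\otimes n}(D).$$
Finally, approximate the finitely many features of $S_N$ by elements of $\mathcal F$, both in $L^2$ and almost everywhere. The risks converge for almost every design, and Fatou's lemma completes the step.

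**Step 2: matrix-valued ridge parameters.** Let $\Lambda(\alpha)\succeq I$ for each tag, and let $S\in\mathrm{Sep}(L^2(\bar\mu))$. We claim that the following rule is matched:
$$\hat f=\sum_iS(\cdot,\bar x_i)c_i,\qquad c=\big(S_{XX}+\operatorname{diag}(\Lambda(\alpha_i))\big)^{-1}y. \tag{7}$$
Append to each tag an independent uniform index $\iota\in\{1,\dots,N\}$. Add to $S$ the sum of separable kernels
$$\mathbf 1[(\alpha,\iota)=(\alpha',\iota')]\,(\Lambda(\alpha)-I).$$
With probability at least $1-n^2/N$, the training indices are distinct. Ordinary ridge regression with the enlarged kernel then has the coefficients (7). Its predictor differs from (7) by a function of squared norm at most $\max_\alpha\|\Lambda(\alpha)\|^2\|y\|^2/N$. Apply Step 1 and let $N\to\infty$.

**Step 3: separating the scales.** The symmetric matrices with range in a given subspace are spanned by the matrices $vv^\top$ with $v$ in that subspace. We can therefore write
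$$S_t(\bar x,\bar z)=S_t^{\rm in}(\bar x,\bar z)+\sum_la_l(\bar x)b_l(\bar z)v_lv_l^\top .$$
Here $S_t^{\rm in}$ is the kernel in (a), each $b_l$ is supported on stage $t$, and each $a_l$ is supported on one tag outside stage $t$. By (b), we may require $\Pi v_l=0$ on that tag if it belongs to an earlier stage.

Put $\psi_l=\varepsilon^{-1}a_l+\varepsilon b_l$, and define on all pairs
$$S_t^\varepsilon(\bar x,\bar z)=S_t^{\rm in}(\bar x,\bar z)+\sum_l\psi_l(\bar x)\psi_l(\bar z)v_lv_l^\top .$$
This kernel belongs to $\mathrm{Sep}(L^2(\bar\mu))$. For $\bar z$ of stage $t$, it tends to $S_t$ as $\varepsilon\to0$. For $\bar z$ of an earlier stage, $S_t^\varepsilon(\cdot,\bar z)\Pi(\bar z)=0$.

For $M\ge1$, apply Step 2 with $S=\sum_tM^tS_t^\varepsilon$, and with $\Lambda=M^t\Pi+M^{T+1}(I-\Pi)$ on stage $t$. In terms of $A(\bar x,\bar z)=S(\bar x,\bar z)\Lambda(\bar z)^{-1}$, the rule (7) reads
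$$\hat f=\sum_iA(\cdot,\bar x_i)\big(y_i-\hat f(\bar x_i)\big).$$
Let $M\to\infty$ and then $\varepsilon\to0$. For $\bar z$ of stage $t$, the function $A(\cdot,\bar z)$ tends first to $S_t^\varepsilon(\cdot,\bar z)\Pi(\bar z)$ and then to $S_t(\cdot,\bar z)\Pi(\bar z)$.

Write $\Pi$ also for $\operatorname{diag}(\Pi_i)$. At both limits, $A_{XX}=A_{XX}\Pi$, and $\Pi A_{XX}$ is block triangular by stages, with positive semi-definite diagonal blocks. Hence
$$\det(I+A_{XX})=\det(I+\Pi A_{XX})\ge1.$$
The rules therefore converge to the unique solution of (4), which is thus matched. ∎

## Appendix B. Proof of Lemma 7 (combining rounds)

The update of $g$ in (5) is not given by symmetric matrices, so Lemma 6 does not apply to it directly. We pass it through auxiliary stages that each observe one output direction.

**Stages.** Each round becomes three consecutive stages: a *work stage*, made of the round's own tags, and two *relays*. For a round on $Y_j$, each relay has $r_j+1$ new tags, numbered $0,\dots,r_j$. The unused probability is shared equally among all relay tags.

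On a relay we take $\Pi=uu^\top$. Here $u\in Y_{3-j}$ is a unit vector outside the range of $\Pi$ for every tag of an earlier stage. Such a vector exists because $\dim Y_{3-j}\ge2$, so that these ranges meet $Y_{3-j}$ in finitely many proper subspaces.

For a given relay, let $\chi_1,\dots,\chi_{r_j}$ be the indicators of its nonzero tags. On the relay, define
$$\mathcal L=\operatorname{span}(\chi_1,\dots,\chi_{r_j})\oplus u^\top V .$$
The sum is direct because all $\chi_a$ vanish on tag $0$. Since $u^\top V=u^\top V_{3-j}$, we have $\dim\mathcal L\le2r$. Let $\psi$ be the vector listing the $\chi_a$ followed by a basis of $u^\top V$. Almost surely, its empirical Gram matrix on the relay is invertible for large $n$. We define the rule on the designs where this holds for every relay.

Suppose inductively that, before the round, the predictor equals $g\in V$ on its three stages and on all later ones.

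**The work stage.** On its own tags, this stage uses $S$. On each of its two relays, it uses
$$\kappa\sum_a\chi_a(\bar x)\big(u\,w_a(\bar z)^\top+w_a(\bar z)u^\top\big),$$
where $w_a$ is the $a$th column of $W$ and $\kappa>0$. Elsewhere it uses zero.

Its residuals are the $e_i$ of (5), and they are orthogonal to $u$. Put $\theta=\sum_iW(\bar x_i)^\top e_i$. The stage adds $h$ to the predictor on its own tags, and it adds $\kappa\sum_a\theta_a\chi_a u$ on each relay.

**The relays.** On its own tags, a relay uses $c\,\psi(\bar x)^\top\psi(\bar z)\,uu^\top$ with $c>0$. It adds $(\psi^\top\beta)u$ there, where
$$\beta=c\sum_i\psi(\bar x_i)\,u^\top e_i$$
and the sum runs over the relay's samples. This $\beta$ is the ridge coefficient vector of the incoming residuals in direction $u$.

As $c\to\infty$, the fit becomes least squares in $\mathcal L$. The $u$-component of the incoming predictor lies in $\mathcal L$, so it is replaced by the least-squares fit $\hat\ell\in\mathcal L$ of the values $u^\top y_i$. The limiting coefficient of $\chi_a$ is $\beta_a=-\kappa\theta_a+O(1)$ as $\kappa\to\infty$.

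The first relay sends the update to all tags other than its own. The second relay sends it only to the first. At a receiving tag, let $\Gamma=I$ if its stage is later than the sender's, and let $\Gamma=I-\Pi$ if it is earlier. By the choice of $u$, we have $\Gamma u\ne0$.

Let $\tilde u=\Gamma u/\|\Gamma u\|^2$, let $b_a(\bar x)$ be the $a$th column of $\Gamma F_j(x)$, and put
$$Z_a=b_a\tilde u^\top+\tilde ub_a^\top-(b_a^\top u)\,\tilde u\tilde u^\top .$$
This matrix is symmetric, its range lies in that of $\Gamma$, and $Z_au=b_a$. The relay uses
$$-\frac c\kappa\sum_aZ_a(\bar x)\chi_a(\bar z)$$
at receiving tags, and zero at the remaining tags. It thereby adds $-\kappa^{-1}\sum_a\beta_ab_a$, which tends to $\Gamma F_j\theta=\Gamma(g^+-g)$.

**The resulting rule.** All stages satisfy the hypotheses of Lemma 6. The three stages of a round act linearly on the current predictor and the data, and this action converges as $c\to\infty$ and then $\kappa\to\infty$. Taking these limits in each round gives a matched rule.

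After the round, the predictor equals $g^+$ on all later stages, which completes the induction. The final predictor is
$$\hat f=\begin{cases}\Pi g_{t-1}+h_t+(I-\Pi)g_J&\text{on the work stage of round }t,\\ \hat\ell\,u+(I-\Pi)g_J&\text{on a relay.}\end{cases}$$
Thus $\hat f-f$ is the sum of $(I-\Pi)(g_J-f)$ and a local term. The local term is $h_t-\Pi(f-g_{t-1})$ on a work stage and $(\hat\ell-u^\top f)u$ on a relay.

Since $u^\top f\in\mathcal L$, the fit $\hat\ell$ is unbiased. On a relay of probability $\zeta$, the local term therefore has mean squared $L^2(\bar\mu)$ norm
$$\zeta\cdot(\dim\mathcal L+o(1))\frac{\sigma^2}{\zeta n}\le(2r+o(1))\frac{\sigma^2}n .$$
There are $2J$ relays, and the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives the bound. ∎

## Appendix C. Proof of Lemma 8 (two kinds of rounds)

Identify $Y_j$ with $\mathbb R^q$. Expectations and $L^2$ norms refer to $\bar\mu$ conditioned on the tags of the round. Recall that $\mathbb EF^\top F=I$.

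For a square-integrable function $G$ with values in $\mathbb R^{q\times r_j}$, put $N(\bar x,\bar z)=G(\bar x)G(\bar z)^\top$. For a finitely supported random vector $v\in\mathbb R^q$, put
$$S_0(\bar x,\bar z)=\mathbb E_v\big[(v^\top N(\bar x,\bar z)v)\,vv^\top\big]. \tag{8}$$
This is a sum of separable kernels, whose features are the entries of $v^\top G$. Averages of this kind are a familiar source of separable states (Werner, 1989).

### Proof of part (i)

Take $q$ equally likely tags, whose projections are those onto the coordinate axes. Let $G=\Pi F$, and let $v$ be uniform on $\{\pm1\}^q$.

If $\bar x$ and $\bar z$ have tags $l$ and $l'$, only the $(l,l')$ entry of $N$ can be nonzero. Since $\mathbb E[v_lv_{l'}^2v]$ is the $l$th basis vector, $S_0(\bar x,\bar z)\Pi(\bar z)=N(\bar x,\bar z)$.

Use $S=S_0$ and $W=G$. Then (5) gives $h=G\theta$ and $\delta^+=\delta-\theta$, where
$$\theta=\Big(I+\sum_iG(\bar x_i)^\top G(\bar x_i)\Big)^{-1}\sum_iG(\bar x_i)^\top y_i .$$
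We have $\sum_iG(\bar x_i)^\top G(\bar x_i)=\eta sn(I+o(1))$, and $\delta$ is deterministic and bounded. So $\theta$ has bias $O(1/n)$ and covariance $\sigma^2(I+o(1))/(\eta sn)$. This proves (6). Moreover, $L=\eta s\,\mathbb E_\xi\|\delta^+\|^2$, which gives the local bound.

### Proof of part (ii)

**The kernel.** By Carathéodory's theorem, there is a finitely supported law on rank-$k$ projections with the same first and second moments as the rotation-invariant law. We use it for the tags. Put
$$B=\frac{\Pi-sI}{1-s}=\Pi-\frac s{1-s}(I-\Pi),\qquad G=s^{-1/2}BF .$$
Regard $F$ and $G$ as operators from $\mathbb R^{r_j}$ to $L^2$. Since $\mathbb E\Pi=sI$ and $s\le1/2$,
$$G^*\Pi G=I,\qquad G^*G=(1-s)^{-1}I\preceq2I .$$

Let $v$ have independent coordinates, equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. These have the Gaussian moments up to order four, so (8) becomes
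$$S_0=N+N^\top+(\operatorname{tr}N)I .$$
As integral operators, $S_0\Pi=P+E$. Here $P=GG^*\Pi$, and $E$ has kernel $(N^\top+(\operatorname{tr}N)I)\,\Pi(\bar z)$. The identities above give
$$P^2=P=P\Pi,\qquad\|P\|\le\sqrt2,\qquad\|P\|_{\rm HS}\le\sqrt{2r}.$$

**The remainder is small.** We claim that
$$\|E\|_{\rm HS}\le6\sqrt{sr},\qquad\|E\|\le8/q\le8s . \tag{9}$$

The matrix $\Pi-sI$ has squared Hilbert–Schmidt norm $qs(1-s)$. It lies in the space of traceless symmetric matrices, which is an irreducible representation of the orthogonal group of dimension $(q-1)(q+2)/2\ge q^2/2$. Its covariance on that space is therefore a scalar, at most $2s(1-s)/q$. For every fixed $Z\in\mathbb R^{q\times r_j}$, the independence of input and tag gives
$$\mathbb E\langle Z,G\rangle_{\rm HS}^2\le\frac2{q(1-s)}\,\mathbb E\|FZ^\top\|_{\rm HS}^2\le\frac4q\|Z\|_{\rm HS}^2 . \tag{10}$$

Let primes denote values at an independent point $\bar z$. We have $\operatorname{tr}N=\langle G',G\rangle_{\rm HS}$ and $\mathbb E\|G'\|_{\rm HS}^2\le2r$. So (10) gives
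$$\mathbb E\|(\operatorname{tr}N)\Pi'\|_{\rm HS}^2\le k\cdot\frac4q\cdot2r=8sr.$$
Next,
$$\|N^\top\Pi'\|_{\rm HS}^2=\sum_{l,u}\langle u\,G'_{l\cdot},G\rangle_{\rm HS}^2 ,$$
where $G'_{l\cdot}$ runs over the rows of $G'$, and $u$ runs over an orthonormal basis of the range of $\Pi'$. By (10), this also has expectation at most $8sr$. The first bound in (9) follows.

For the second bound, take $\psi\in L^2$ with coordinates $\psi_l$, and put $\gamma_{ll'a}=\mathbb E[\psi_lG_{l'a}]$. The dual form of (10) gives $\sum\gamma_{ll'a}^2\le(4/q)\|\psi\|^2$. The operator with kernel $N^\top+(\operatorname{tr}N)I$ is self-adjoint, and its quadratic form at $\psi$ is
$$\sum_{l,l',a}\gamma_{ll'a}\gamma_{l'la}+\sum_{l,l',a}\gamma_{ll'a}^2 .$$
Its norm is thus at most $8/q$, which proves (9).

**The population fit.** Define
$$A=s^{-1/2}S_0\Pi,\qquad Q=(I+\Pi A)^{-1}\Pi,\qquad H=AQ .$$
The operator $\Pi A$ is positive semi-definite and commutes with $\Pi$. Hence $0\preceq Q\preceq\Pi$ and $\Pi H=QA=\Pi-Q$. Since $(I-P)P=0$,
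$$H=PH+(I-P)H=P(\Pi-Q)+s^{-1/2}(I-P)EQ . \tag{11}$$
Together with (9), this gives
$$\|H\|_{\rm HS}\le C\sqrt r . \tag{12}$$

Now let $\varphi=\Pi F\delta$. Then $\|\varphi\|=\sqrt s\,\|\delta\|$ and $P\varphi=BF\delta$. Consequently,
$$\Pi P\varphi=\varphi,\qquad\|\varphi-P\varphi\|=\frac{s}{\sqrt{1-s}}\|\delta\| .$$
The identity $QA\varphi=(\Pi-Q)\varphi$ becomes $Q\varphi=\sqrt s\,(\Pi-Q)\varphi-QE\varphi$. Hence $\|Q\varphi\|\le(\sqrt s+8s)\|\varphi\|\le Cs\|\delta\|$. By (11),
$$\varphi-H\varphi=(\varphi-P\varphi)+PQ\varphi-s^{-1/2}(I-P)EQ\varphi .$$
Since $s^{-1/2}\|E\|\le8$, we obtain
$$\|\varphi-H\varphi\|\le Cs\|\delta\| . \tag{13}$$

**The round.** Take
$$S=\frac{S_0}{\sqrt s\,\eta n},\qquad W=\frac{(I+\Pi A)\Pi F}{s\eta n},$$
where the operators act on each column. Let $\mathcal W$ be the space of functions $(x,\alpha)\mapsto M(\alpha)\phi(x)$ with $M(\alpha)\in\mathbb R^{q\times m}$. It is finite-dimensional and stable under $\Pi$. It contains the range of $S_0$ and the columns of $F$ and $W$.

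On $\mathcal W$, the empirical inner product of the round, normalized by $\eta n$, converges almost surely to that of $L^2$. Let $\xi^n\in\mathcal W$ be the least-squares fit of the round's noise. Given the design, it is centred and independent of $\delta$, with covariance $\sigma^2(I+o(1))/(\eta n)$. The remaining part of the noise affects neither $h$ nor $g^+$.

Let $Q_n$ and $H_n$ be the analogues of $Q$ and $H$ for the empirical inner product. Equation (5) says that $h=H_n(\varphi+\xi^n)$, and that the component of $(e_i)_i$ in $\mathcal W$ is $Q_n(\varphi+\xi^n)$. These operators converge on $\mathcal W$ to $H$ and $Q$. Also, $\eta n\,W^*Q=s^{-1}F^*\Pi$. Therefore
$$h=(H+o(1))(\varphi+\xi^n),\qquad\delta^+=\delta-\big(s^{-1}F^*\Pi+o(1)\big)(\varphi+\xi^n),$$
where the $o(1)$ terms are operators depending only on the design.

The operator $s^{-1}F^*\Pi$ sends $\varphi$ to $\delta$ and has squared Hilbert–Schmidt norm $r_j/s$. Since $\mathbb E_\xi\|\delta\|^2=O(1/n)$, the second identity gives (6). The first identity, with (12) and (13), gives
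$$L=\eta\,\mathbb E_\xi\|h-\varphi\|^2\le C\eta s^2\,\mathbb E_\xi\|\delta\|^2+Cr\sigma^2/n$$
for all large $n$. ∎

## References

M. A. Álvarez, L. Rosasco and N. D. Lawrence. Kernels for vector-valued functions: a review. *Foundations and Trends in Machine Learning*, 4, 2012.

F. Bachoc, E. Porcu, M. Bevilacqua, R. Furrer and T. Faouzi. Asymptotically equivalent prediction in multivariate geostatistics. *Bernoulli*, 28, 2022.

P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117, 2020.

C. H. Bennett, D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin and B. M. Terhal. Unextendible product bases and bound entanglement. *Physical Review Letters*, 82, 1999.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17, 1980.

J. Buczyński and J. M. Landsberg. Ranks of tensors and a generalization of secant varieties. *Linear Algebra and its Applications*, 438, 2013.

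P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association*, 98, 2003.

E. Chitambar, R. Duan and Y. Shi. Tripartite entanglement transformations and tensor rank. *Physical Review Letters*, 101, 2008.

A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22, 1951.

M. G. Genton and W. Kleiber. Cross-covariance functions for multivariate geostatistics. *Statistical Science*, 30, 2015.

M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

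P. Horodecki. Separability criterion and inseparable mixed states with positive partial transposition. *Physics Letters A*, 232, 1997.

R. Huusari and H. Kadri. Entangled kernels – beyond separability. *Journal of Machine Learning Research*, 22, 2021.

H. Kadri, J. Tomasi, Y. Hashimoto and S. Anthoine. Position: quantum kernel machines should move beyond scalar-valued kernels to realize their potential. arXiv:2506.03779, 2025.

J. M. Landsberg. The border rank of the multiplication of $2\times2$ matrices is seven. *Journal of the American Mathematical Society*, 19, 2006.

C. A. Micchelli and M. Pontil. On learning vector-valued functions. *Neural Computation*, 17, 2005.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.

M. Solnon. Comparison between multi-task and single-task oracle risks in kernel ridge regression. arXiv:1307.5286, 2013.

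V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

R. F. Werner. Quantum states with Einstein–Podolsky–Rosen correlations admitting a hidden-variable model. *Physical Review A*, 40, 1989.
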